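\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Ud}{\mathrm{Ud}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}. }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Prudent Rationalizability and\\ the Second-Best Rationalization Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In De Vito's (2025) formulation of prudent rationalizability, a player of level $n$ c-strongly believes each of the $n$ lower levels of sophistication, as the best rationalization principle prescribes. We ask how much of this requirement is needed in finite games with observed actions. We consider game-independent \emph{revision policies}: a player of level $n$ starts from the hypothesis that the co-players are of level $n-1$, and has an arbitrary list of fallback levels that ends with level $0$. We show that a policy yields the prudently rationalizable outcomes in all generic games if and only if it \emph{never skips two consecutive levels}. Thus about half of the belief restrictions can be dropped, and no more. The same condition is necessary and sufficient for strong rationalizability, without genericity. Every other policy excludes, at some step, the backward induction outcome of a generic two-player game with perfect information. If payoff ties are allowed, prudent rationalizability needs every level. Finally, in an eight-node game with perfect information and no ties, keeping only caution and the previous level excludes the backward induction outcome forever.
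\end{abstract}

\section{Introduction}

The \emph{best rationalization principle} (Battigalli 1996) says how to react to an unexpected move: credit the co-players with as much strategic sophistication as the move permits. It underlies \emph{strong rationalizability} (Pearce 1984, Battigalli and Siniscalchi 2002), which yields the backward induction outcome in perfect-information games without ties (Reny 1992, Battigalli 1997). De Vito (2025) showed that it also underlies \emph{prudent rationalizability}, the cautious solution concept of Heifetz et al.\ (2021). In his formulation, a strategy survives step $n$ if it is optimal under non-standard conditional beliefs that \emph{c-strongly believe} the survivors of each of the steps $0,\dots,n-1$.

Why all of these steps? De Vito (2025, Section 5) remarks that c-strong belief in the last step alone would not give a decreasing sequence of strategy sets. This leaves open whether anything observable is at stake, since the strategies that come back might differ from the survivors only at unreached histories. It also leaves open what happens between remembering one step and remembering all. The aim of this paper is to determine exactly which parts of the principle the predictions depend on.

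Our key notion is that of a \emph{revision policy}. A policy gives each level $n$ an ordered list of hypotheses about the level of the co-players. The list starts with $n-1$, ends with $0$, and does not depend on the game. Otherwise it is arbitrary. Best rationalization is the list $(n-1,n-2,\dots,0)$. We say that a policy satisfies the \emph{second-best rationalization principle} if no list skips two consecutive levels. Informally, a surprised player may underrate the co-players by one level, but not by two.

We prove three theorems for finite games with observed actions. First, second-best rationalization is sufficient (Theorem 1). At every step it gives the outcomes of prudent rationalizability if payoffs are generic. With strong belief in place of c-strong belief, it gives the outcomes of strong rationalizability for all payoffs. Second, it is necessary (Theorem 2), and the failure is more than a loss of precision. If a policy skips two consecutive levels even once, then three steps later it \emph{rules out} the backward induction outcome of some generic two-player game with perfect information. In a generic game with one simultaneous move, it rules out a prudently rationalizable outcome permanently. So, among revision policies, the theorem of Reny and Battigalli has an exact converse. Third, genericity matters for the cautious concept (Theorem 3): once ties are allowed, best rationalization is the only policy that always keeps the prudently rationalizable outcomes.

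The closest earlier results concern order independence (Marx and Swinkels 1997, Chen and Micali 2013, Perea 2018, Catonini 2020). They show that, under suitable conditions, eliminations can be postponed without changing the final outcomes. From this literature we borrow Chen and Micali's notion of distinguishable dominance, and the idea of replacing a strategy by a survivor that induces the same paths. Those results deal with decreasing sequences, whereas here eliminated strategies return and enter the beliefs of later levels.\footnote{With two players, the particular lists $(n-1,n-3,n-5,\dots,0)$ merely interleave two alternating orders of elimination, to which order independence applies. Other second-best policies need not define any order of elimination; see Remark 2.} Catonini (2019) notes that rationalizing each co-player separately, which strengthens the principle, leaves the strongly rationalizable outcomes unchanged. Schipper and Zhou (2024) apply the full principle to level-$k$ sets that need not be nested, and our treatment of non-nested levels is similar in spirit. That the procedure without memory need not settle down is to be expected from B\"orgers and Samuelson (1992) and Reny (1993). We show that it can enter a cycle that avoids the backward induction outcome altogether (Proposition 1).

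\emph{Organization}. Sections 2 and 3 fix the notation for hyperreals, games and beliefs. Section 4 introduces revision policies, and Section 5 the procedures they generate. Section 6 states the results, which are proved in the Appendix.

\section{Preliminaries}

We need little from non-standard analysis. The hyperreal field $^{\ast}\mathbb{R}$ is an ordered extension of $\mathbb{R}$ with a positive \textbf{infinitesimal} $\epsilon$, that is, $0<\epsilon<1/n$ for all $n\in\mathbb{N}$. Each hyperreal $x$ that lies between two reals differs infinitesimally from a unique real, its \textbf{standard part} $\mathrm{st}(x)$. The map $\mathrm{st}$ preserves sums, products and weak inequalities. For $x,y\geq 0$ we write $x\gg y$ if $x>ny$ for all $n\in\mathbb{N}$. Note that this implies $x>0$.

For a finite set $X$, let $\Delta(X)$ be the set of real-valued probability measures on $X$. A non-standard probability measure takes its values in $^{\ast}\mathbb{R}$.

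\section{Framework}

\subsection{Finite Games with Observed Actions}

A \textbf{game} consists of a finite set $I$ of players, a finite tree of histories, and payoff functions $u_i:Z\to\mathbb{R}$ on the set $Z$ of terminal histories, also called \textbf{paths} or \textbf{outcomes}. At each history in the set $H$ of non-terminal histories, the players choose actions simultaneously, and then all choices are observed. The game has \textbf{perfect information} if at each history at most one player has more than one action. It is \textbf{static} if $H$ contains only the root. It has \textbf{no ties} if each $u_i$ is injective.

Throughout, strategies are \textbf{reduced}: we identify two strategies if they induce the same path against every profile of the co-players. Let $S_i$ be the set of strategies of $i$, and let $S:=\times_{j}S_j$ and $S_{-i}:=\times_{j\neq i}S_j$. The same convention applies to other sets indexed by players. The path function is $\zeta:S\to Z$, and $U_i:=u_i\circ\zeta$ is extended linearly to mixed strategies and beliefs.

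For $h\in H\cup Z$, let $S_i(h)$ be the set of strategies that \textbf{allow} $h$, meaning that they take $i$'s actions along $h$. A profile reaches $h$ if and only if each of its components allows $h$.

\subsection{Conditional Beliefs}

A \textbf{conditional non-standard probability system} (CNPS) $\mu$ of player $i$ assigns to each event $C=S_{-i}(h)$, $h\in H$, a non-standard probability measure $\mu(\cdot|C)$ on $S_{-i}$ with $\mu(C|C)=1$. It must satisfy $\mu(E|C)=\mu(E|D)\mu(D|C)$ whenever $C,D$ are such events and $E\subseteq D\subseteq C$. A real-valued CNPS is a \textbf{CPS}. We abbreviate $\mu(\cdot|S_{-i}(h))$ to $\mu(\cdot|h)$.

We say that $\mu$ \textbf{justifies} $s\in S_i$ if, at each $h\in H$ allowed by $s$, strategy $s$ maximizes $U_i(\cdot,\mu(\cdot|h))$ over $S_i(h)$.\footnote{Reduced strategies and this weak form of sequential optimality make up the variant described in De Vito (2025, Section 6). We adopt it because dominance does not see what a strategy prescribes at histories it precludes.}

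\begin{definition}
Fix a CNPS $\mu$ of player $i$ and an event $E\subseteq S_{-i}$.

(i) $\mu$ \textbf{c-strongly believes} $E$ if $\mu(e|h)\gg\mu(S_{-i}\setminus E|h)$ for all $h\in H$ and all $e\in E\cap S_{-i}(h)$.

(ii) $\mu$ \textbf{strongly believes} $E$ if $\mu(E|h)=1$ for all $h\in H$ with $E\cap S_{-i}(h)\neq\emptyset$.
\end{definition}

The first notion is due to De Vito (2025), who builds on Catonini and De Vito (2024). The second is due to Battigalli and Siniscalchi (2002). c-Strong belief in $S_{-i}$ expresses \textbf{caution}: every profile of the co-players has positive probability at the root.

\section{Revision Policies}

\begin{definition}
A \textbf{revision policy} is a sequence $\pi=(\pi_n)_{n\geq1}$, where $\pi_n$ is a list of distinct elements of $\{0,\dots,n-1\}$ that starts with $n-1$ and ends with $0$.
\end{definition}

A \textbf{segment} of $\pi_n$ is the set of entries of a nonempty initial part of the list. Let
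\[
M_n:=\{\min L: L\text{ is a segment of }\pi_n\}.
\]
A level $k<n$ is \textbf{skipped} at step $n$ if $k\notin M_n$. This happens if $k$ is not listed, or if it is listed after some lower level. Levels $0$ and $n-1$ are never skipped.

\begin{definition}
A policy satisfies \textbf{best rationalization} if it never skips a level, so that $\pi_n=(n-1,n-2,\dots,0)$ for all $n$. It satisfies \textbf{second-best rationalization} if at no step it skips two consecutive levels, that is,
\[
M_n\cap\{k-1,k\}\neq\emptyset\qquad\text{whenever }1\leq k\leq n.
\]
\end{definition}

For instance, $\pi_7=(6,4,3,1,0)$ and $\pi_7=(6,4,5,2,3,0)$ are compatible with second-best rationalization, while $\pi_7=(6,5,4,1,0)$ is not. To see the reason for the name, suppose that the strategy sets of the lower levels are nested, and that $k\geq 1$ is the highest level consistent with a history. Best rationalization makes the player virtually certain that the co-players are of level at least $k$. Second-best rationalization only guarantees level at least $k-1$.

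At the other extreme lies the \textbf{memoryless} policy, with $\pi_n=(n-1,0)$ for $n\geq2$. It keeps only caution and the previous level.

\section{Solution Procedure}

Two events that are c-strongly believed under the same CNPS must be nested. Otherwise there would be two profiles, each infinitely more likely than the other at the root. Since the levels generated by a policy need not be nested, we let a player \emph{add} each fallback hypothesis to the preceding ones.

\begin{definition}
Fix a game and a policy $\pi$.
\begin{description}
\item[(Step $0$)] Let $T_i^0:=S_i$ for each $i\in I$.
\item[(Step $n>0$)] Let $T_i^n$ be the set of strategies of $i$ that are justified by some CNPS which c-strongly believes $\bigcup_{\ell\in L}T_{-i}^{\ell}$ for every segment $L$ of $\pi_n$.
\end{description}
The sets $Q_i^n$ are defined by the same recursion, with CPSs and strong belief in place of CNPSs and c-strong belief.
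\end{definition}

All these sets are nonempty (Lemma 2). Under best rationalization, an immediate induction shows that both sequences decrease and that the believed events are just the lower levels. In that case $T^n$ is step $n$ of De Vito's \textbf{prudent rationalizability}, which we denote by $S^n$, and $Q^n$ is step $n$ of \textbf{strong rationalizability}, which we denote by $R^n$. Let $S^\infty:=\bigcap_nS^n$.

\begin{remark}
Second-best rationalization does not make $(T^n)$ decreasing. Let Ann choose between Out, with payoffs $(2,3)$, and In. After In, Bob chooses among Gift $(3,-1)$, Stop $(0,1)$ and Go. After Go, Ann chooses between $(1,0)$ and $(-1,2)$. Then $T^2=\{(\text{Out},\text{Stop})\}$. If $\pi_3=(2,0)$, Bob's strategy Go returns at step $3$.
\end{remark}

\section{Results}

We first make precise what ``generic'' means. Fix $s\in S_i$, $\sigma\in\Delta(S_i)$ and a nonempty $E\subseteq S_{-i}$. As usual, $\sigma$ \textbf{weakly dominates} $s$ on $E$ if $U_i(\sigma,e)\geq U_i(s,e)$ for all $e\in E$, with at least one strict inequality. The following stronger form of dominance is due to Chen and Micali (2013).

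\begin{definition}
Say that $\sigma$ \textbf{covers} $s$ on $E$ if, for each $e\in E$, one of the following holds:

(a) $\zeta(r,e)=\zeta(s,e)$ for all $r\in\supp\sigma$;

(b) $U_i(\sigma,e)>U_i(s,e)$.

\noindent If, moreover, (b) holds for some $e\in E$, then $\sigma$ \textbf{distinguishably dominates} $s$ on $E$.
\end{definition}

Let $\Ad_i(E)$ be the set of strategies in $S_i$ that are not weakly dominated on $E$, and $\Ud_i(E)$ the set of those that are not distinguishably dominated on $E$. Clearly $\Ad_i(E)\subseteq\Ud_i(E)$. A game is \textbf{regular} if equality holds for all $i$ and all nonempty $E$. This is our notion of genericity. The next fact is in the spirit of Shimoji (2004), and we include a short proof.

\begin{remark}
For each game tree, the payoffs that make the game regular contain an open set whose complement has Lebesgue measure zero.
\end{remark}

Our first result is that second-best rationalization gives the right outcomes at every step.

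\begin{theorem}
Let $\pi$ satisfy second-best rationalization, and let $n\geq0$.

(i) In every game, $R^n\subseteq Q^n$ and $\zeta(Q^n)=\zeta(R^n)$.

(ii) In every regular game, $S^n\subseteq T^n$ and $\zeta(T^n)=\zeta(S^n)$.
\end{theorem}

Here is why one level can be spared. Suppose that Ann abandons a move at step $k+1$. Best rationalization asks Bob to attribute this move to level $k$. But Ann was deterred by the behavior of a level-$k$ Bob, whose beliefs were based on level $k-1$. Attributing the move to level $k-1$ therefore keeps her deterred.

Attributing it to level $k-2$ may not. Bob may then return to an action that invites Ann to gamble. If the gamble is her only reason for passing up an outside option, Bob anticipates it by forward induction, and his best reply can make the outside option strictly inferior for her. The next result builds on this mechanism.

\begin{theorem}
Let $\pi$ violate second-best rationalization, and let $n$ be the first step at which it skips two consecutive levels.

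(i) There is a regular two-player game with perfect information and no ties whose backward induction outcome is not in $\zeta(T^{n+3})$.

(ii) There is a regular two-player game, with simultaneous moves only at the root, and an outcome $z\in\zeta(S^\infty)$ such that $z\notin\zeta(T^\ell)$ for all $\ell\geq n+3$.

\noindent In both games, $Q^\ell=T^\ell$ and $R^\ell=S^\ell$ for all $\ell$.
\end{theorem}

Nothing is assumed about the lists after step $n$. In particular, a single lapse does permanent damage in (ii), even if all later levels obey best rationalization. The two theorems combine into a characterization.

\begin{corollary}
For a revision policy $\pi$, the following are equivalent.

(1) $\pi$ satisfies second-best rationalization.

(2) In every regular game, $\zeta(T^n)=\zeta(S^n)$ for all $n$.

(3) In every game, $\zeta(Q^n)=\zeta(R^n)$ for all $n$.

(4) In every regular two-player game, each outcome in $\zeta(S^\infty)$ is in $\zeta(T^n)$ for infinitely many $n$.

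(5) In every regular two-player game with perfect information and no ties, the backward induction outcome is in $\zeta(T^n)$ for all $n$.
\end{corollary}

The shortest list $\pi_n$ compatible with (1) has $\lceil (n+1)/2\rceil$ entries, against $n$ for best rationalization. With ties, however, the cautious procedure permits no saving.

\begin{theorem}
Let $\pi$ violate best rationalization, and let $n$ be the first step at which it skips a level. There is a static two-player game and a profile in $S^\infty$ that is not in $T^\ell$ for any $\ell\geq n+1$.
\end{theorem}

We close with two complements. The first concerns the memoryless policy. A \textbf{stopping game} has nodes $N,N-1,\dots,1$, visited in this order and owned alternately by Ann ($A$) and Bob ($B$). The owner of node $k$ either passes or stops, and stopping gives the outcome $z_k$. Passing at node $1$ gives $z_0$.

\begin{proposition}
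Consider the stopping game with eight nodes in which Bob moves first and the payoffs are
\[
\begin{array}{l|ccccccccc}
 & z_8&z_7&z_6&z_5&z_4&z_3&z_2&z_1&z_0\\ \hline
\text{Ann}&8&1&0&4&5&3&2&7&6\\
\text{Bob}&2&3&1&0&7&8&5&4&6
\end{array}
\]
Its backward induction outcome is $z_7$. Under the memoryless policy, $z_7\notin\zeta(T^n)$ for all $n\geq9$.
\end{proposition}

For an arbitrary policy that violates second-best rationalization, we obtain only a loss at one step under perfect information. We do not know whether some such policy still converges to the backward induction outcome in every regular game with perfect information and no ties.

The second complement shows that Theorem 1(i) does not depend on the use of fixed lists. Each player may choose between the best and the second-best explanation history by history.

\begin{proposition}
Fix any game and let $Y^0:=S$. For $n\geq1$, let $Y_i^n$ be the set of strategies justified by some CPS $\mu$ that strongly believes $Y_{-i}^{n-1}$ and satisfies, for all $h\in H$ and $1\leq k\leq n-1$,
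\[
Y_{-i}^k\cap S_{-i}(h)\neq\emptyset\ \Longrightarrow\ \mu\Big(\bigcup\nolimits_{\ell=k-1}^{n-1}Y_{-i}^\ell\,\Big|\,h\Big)=1.
\]
Then $\zeta(Y^n)=\zeta(R^n)$ for all $n$.
\end{proposition}

\section*{Appendix: Proofs}

The labels (a) and (b) always refer to Definition 5. For $s\in S_i$ and a real $\delta$, let $u_i^{s,\delta}$ be obtained from $u_i$ by adding $\delta$ at every outcome allowed by $s$.

\begin{lemma}
Fix $s\in S_i$, $\sigma\in\Delta(S_i)$ and a nonempty $E\subseteq S_{-i}$.

(i) Let $\sigma$ cover $s$ on $E$, and let $\tau_r$ cover $r$ on $E$ for each $r\in\supp\sigma$. Then $\sigma':=\sum_r\sigma(r)\tau_r$ covers $s$ on $E$. If $\sigma$ distinguishably dominates $s$ on $E$, so does $\sigma'$.

(ii) Let $\sigma$ cover $s$ on $E$, with (b) at $e\in E$. Then some $h\in H$ is allowed by $e$, by $s$ and by all $r\in\supp\sigma$, and is such that (b) holds throughout $E\cap S_{-i}(h)$.

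(iii) If $s\in\Ud_i(E)$ for the payoffs $u_i$, then $s\in\Ad_i(E)$ for the payoffs $u_i^{s,\delta}$, for every $\delta>0$.
\end{lemma}

\pf{Proof} (i) For $e\in E$ we have $U_i(\sigma',e)\geq U_i(\sigma,e)\geq U_i(s,e)$. If either inequality is strict, then (b) holds for $\sigma'$. Otherwise (a) holds for the pair $(\sigma,s)$ and for each pair $(\tau_r,r)$, hence for $(\sigma',s)$.

(ii) The paths $\zeta(s,e)$ and $\zeta(r,e)$, $r\in\supp\sigma$, are not all equal. Let $h$ be their longest common prefix. Then $h\in H$, and $h$ is allowed by $e$, $s$ and all these $r$. Some $r\in\supp\sigma$ differs from $s$ at $h$. So (a) fails, and (b) holds, at every element of $E\cap S_{-i}(h)$.

(iii) Strategy $s$ allows $\zeta(r,e)$ if and only if $\zeta(r,e)=\zeta(s,e)$. Hence, under $u_i^{s,\delta}$, the gain of any $\tau\in\Delta(S_i)$ over $s$ at $e$ is
\[
U_i(\tau,e)-U_i(s,e)-\delta\,p(e),\qquad\text{where }p(e):=\tau\{r:\zeta(r,e)\neq\zeta(s,e)\}.
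\]
Suppose that this gain is nonnegative on $E$ and positive somewhere. Then, under $u_i$, (a) holds where $p(e)=0$ and (b) holds where $p(e)>0$. The second case occurs, since the gain is zero in the first. So $s\notin\Ud_i(E)$.\eop

\pf{Proof of Remark 2} Fix $i$, $s$ and $E$. Let $X\subseteq\mathbb{R}^Z$ be the set of $u_i$ for which $s\in\Ud_i(E)\setminus\Ad_i(E)$. It is semialgebraic by the Tarski--Seidenberg theorem. By Lemma 1(iii), each line $\{u_i^{s,\delta}:\delta\in\mathbb{R}\}$ meets $X$ at most once. So $X$ is null by Fubini's theorem, and, being semialgebraic, it has a null closure. There are finitely many triples $(i,s,E)$.\eop

The next lemma is a version, for arbitrary chains of events, of known characterizations. See Stahl (1995) and De Vito (2025) for (i), and Shimoji and Watson (1998) and Chen and Micali (2013) for (ii). We use Lemma 4 of Pearce (1984): $s\in\Ad_i(E)$ if and only if $s$ maximizes $U_i(\cdot,\nu)$ over $S_i$ for some $\nu\in\Delta(S_{-i})$ with support $E$.

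\begin{lemma}
Let $\emptyset\neq E_1\subseteq\dots\subseteq E_p=S_{-i}$.

(i) The strategies justified by a CNPS that c-strongly believes every $E_q$ form the set $\bigcap_q\Ad_i(E_q)$.

(ii) The strategies justified by a CPS that strongly believes every $E_q$ form the set $\bigcap_q\Ud_i(E_q)$.

\noindent Both sets are nonempty.
\end{lemma}

\pf{Proof} Take any $\nu_q\in\Delta(S_{-i})$ with support $E_q$, for $q=1,\dots,p$. Let $\nu$ be the probability measure proportional to $\sum_q\epsilon^{q}\nu_q$. It has full support, so conditioning defines a CNPS $\mu$. Before normalization, each $e\in E_q$ has weight at least $\epsilon^q\nu_q(e)$, and $S_{-i}\setminus E_q$ has weight at most $p\epsilon^{q+1}$. Hence $\mu$ c-strongly believes every $E_q$. Moreover, $\mu$ justifies every maximizer $s$ of $U_i(\cdot,\nu)$. Indeed, if $s$ allows $h$ and some $r\in S_i(h)$ is strictly better given $h$, then following $r$ from $h$ on, and $s$ elsewhere, is strictly better against $\nu$. So the first set in the statement is nonempty.

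(i) If $s\in\bigcap_q\Ad_i(E_q)$, choose each $\nu_q$ so that $s$ is a best reply to it. Then $s$ maximizes $U_i(\cdot,\nu)$, and $\mu$ justifies $s$.

Conversely, let $\sigma$ weakly dominate $s$ on $E_q$, with a gain $\gamma>0$ at $e\in E_q$. Let $K$ be a real bound on payoff differences. If $\nu'$ is the initial belief of a CNPS that c-strongly believes $E_q$, then
\[
U_i(\sigma,\nu')-U_i(s,\nu')\geq\gamma\,\nu'(e)-K\,\nu'(S_{-i}\setminus E_q)>0.
\]
So $s$ is not optimal at the root.

(ii) Let $s\in\bigcap_q\Ud_i(E_q)$ and $\delta>0$. By Lemma 1(iii) and part (i), under the payoffs $u_i^{s,\delta}$ some CNPS justifies $s$ and c-strongly believes every $E_q$. Its standard part is a CPS $\mu^\delta$ that justifies $s$ under these payoffs and strongly believes every $E_q$. Let $\delta\to0$ along a sequence on which $\mu^\delta$ converges. The chain rule, strong belief and optimality are closed conditions, so the limit is a CPS as required.

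Conversely, let $\sigma$ distinguishably dominate $s$ on $E_q$, and take $h$ from Lemma 1(ii). A CPS that strongly believes $E_q$ is concentrated on $E_q\cap S_{-i}(h)$ at $h$. So some $r\in\supp\sigma$ is strictly better than $s$ at $h$. Finally, the second set is nonempty because it contains the first.\eop

By Lemma 2, with $L$ ranging over the segments of $\pi_n$,
\begin{equation}\label{rec}
T_i^n=\bigcap_L\Ad_i\Big(\bigcup_{\ell\in L}T_{-i}^\ell\Big),\qquad
Q_i^n=\bigcap_L\Ud_i\Big(\bigcup_{\ell\in L}Q_{-i}^\ell\Big).
\end{equation}
In particular, $S_i^n=S_i^{n-1}\cap\Ad_i(S_{-i}^{n-1})$ and $R_i^n=R_i^{n-1}\cap\Ud_i(R_{-i}^{n-1})$. It also follows by induction that
\begin{equation}\label{reg}
T^n=Q^n\text{ and }S^n=R^n\text{ for all }n,\text{ in every regular game.}
\end{equation}

\begin{lemma}
For $k\geq1$, each $s\in S_i$ is covered on $R_{-i}^{k-1}$ by some $\sigma\in\Delta(R_i^k)$.
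\end{lemma}

\pf{Proof} We use induction on $k$. Let $E:=R_{-i}^{k-1}$. Call $P\subseteq S_i$ \emph{sufficient} if each $s\in S_i$ is covered on $E$ by an element of $\Delta(P)$. The set $R_i^{k-1}$ is sufficient. For $k=1$ this holds because each strategy covers itself, and for $k>1$ it follows from the inductive hypothesis and $E\subseteq R_{-i}^{k-2}$.

Let $P$ be a minimal sufficient subset of $R_i^{k-1}$. Suppose that some $r\in P$ is distinguishably dominated on $E$. By Lemma 1(i), it is so dominated by some $\tau\in\Delta(P)$, and necessarily $\tau(r)<1$. Conditioning $\tau$ on $P\setminus\{r\}$ preserves (a) and (b), so it gives a mixture that covers $r$. By Lemma 1(i) again, $P\setminus\{r\}$ is sufficient, which contradicts minimality. Hence $P\subseteq R_i^{k-1}\cap\Ud_i(E)=R_i^k$.\eop

\pf{Proof of Theorem 1} By \eqref{reg}, it is enough to prove (i). Say that $t\in S_i$ \emph{imitates $s$ at level $k$} if
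\[
s\in R_i^k\quad\text{and}\quad\zeta(t,e)=\zeta(s,e)\text{ for all }e\in R_{-i}^k.
\]
Let $W_i^k$ be the set of strategies that imitate some strategy at level $k$. Each element of $R_i^k$ imitates itself, and $W^0=S$.

Suppose that $t_j$ imitates $s_j$ at level $k$ for every $j\in I$, and let $z:=\zeta((s_j)_j)$. Then $\zeta(t_j,s_{-j})=z$, so each $t_j$ allows $z$, and therefore $\zeta((t_j)_j)=z$. This has two consequences. First, $\zeta(W^k)=\zeta(R^k)$. Second, replacing each component of a profile $e$ by a strategy that it imitates, we obtain:
\begin{equation}\label{transfer}
\begin{array}{c}
\text{for each }e\in W_{-i}^k\text{ there is }e'\in R_{-i}^k\text{ such that}\\
\zeta(t,e)=\zeta(s,e')\text{ whenever }t\text{ imitates }s\text{ at level }k.
\end{array}
\end{equation}
By the first consequence, the theorem follows from the claim that
\begin{equation}\label{claim}
R^n\subseteq Q^n\subseteq W^0\cap W^1\cap\dots\cap W^n.
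\end{equation}
We prove \eqref{claim} by induction on $n$.

(\emph{Basis step}) For $n=0$, all the sets equal $S$.

(\emph{Inductive step}) Assume \eqref{claim} at all steps below $n$, and fix $i$. For a segment $L$ of $\pi_n$, put $E_L:=\bigcup_{\ell\in L}Q_{-i}^\ell$. The inductive hypothesis gives
\begin{equation}\label{sandwich}
R_{-i}^{\min L}\subseteq E_L\subseteq W_{-i}^k\qquad\text{for all }k\leq\min L.
\end{equation}

\emph{First inclusion.} Let $s\in R_i^n$, fix $L$, and put $c:=\min L$. Suppose that $\sigma$ covers $s$ on $E_L$. Then it covers $s$ on $R_{-i}^c$. Since $c<n$, we have $s\in R_i^c\cap\Ud_i(R_{-i}^c)$, so (a) holds throughout $R_{-i}^c$. That is, each $r\in\supp\sigma$ imitates $s$ at level $c$. Now let $e\in E_L\subseteq W_{-i}^c$. By \eqref{transfer},
\[
\zeta(r,e)=\zeta(s,e')=\zeta(s,e)\qquad\text{for all }r\in\supp\sigma.
\]
So (b) holds nowhere on $E_L$. Hence $s\in\Ud_i(E_L)$ for every $L$, and $s\in Q_i^n$ by \eqref{rec}.

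\emph{Second inclusion.} Let $t\in Q_i^n$. We show that $t\in W_i^k$ by induction on $k\leq n$, the case $k=0$ being trivial. Let $1\leq k\leq n$, and suppose that $t$ imitates $s$ at level $k-1$. By second-best rationalization, some segment $L$ has $\min L\in\{k-1,k\}$. In either case, \eqref{sandwich} gives
\[
R_{-i}^k\subseteq E_L\subseteq W_{-i}^{k-1}.
\]
By Lemma 3, some $\sigma\in\Delta(R_i^k)$ covers $s$ on $R_{-i}^{k-1}$. Given $e\in E_L$, take $e'\in R_{-i}^{k-1}$ from \eqref{transfer} at level $k-1$. Then $\zeta(t,e)=\zeta(s,e')$. Also $\zeta(r,e)=\zeta(r,e')$ for all $r\in\supp\sigma$, because these strategies lie in $R_i^{k-1}$. Therefore $\sigma$ covers $t$ on $E_L$. But $t\in\Ud_i(E_L)$ by \eqref{rec}, so (a) holds throughout $E_L$, and in particular on $R_{-i}^k$. Thus $t$ imitates any $r\in\supp\sigma$ at level $k$.\eop

The counterexamples use the following device. A list $(e_1,\dots,e_p)$ in $S_{-i}$ \emph{singles out} $s$ if $s$ is the unique lexicographic maximizer of $(U_i(\cdot,e_1),\dots,U_i(\cdot,e_p))$ over $S_i$. In that case $s\in\Ad_i(E)$ for every $E$ that contains the list. Indeed, a mixture that is at least as good as $s$ against $e_1,\dots,e_p$ is supported on the lexicographic maximizers. Every segment of $\pi_{\ell+1}$ contains $\ell$. So, by \eqref{rec}, whatever the policy,
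\begin{equation}\label{robust}
\begin{array}{c}
\emptyset\neq T_i^{\ell+1}\subseteq\Ad_i(T_{-i}^\ell),\text{ and }T_i^{\ell+1}\text{ contains}\\
\text{every strategy singled out by a list in }T_{-i}^\ell.
\end{array}
\end{equation}

In a stopping game, extend the alternation of owners to the numbers $0$ and $-1$. We identify each $k\in\{-1,\dots,N\}$ with a strategy of its owner: ``pass until node $k$ and stop there'' if $k\geq1$, and ``never stop'' otherwise. Strategies $j$ and $k$ of the two players then induce $z_{\max\{j,k\}}$.

\pf{Proof of Theorem 2} Let $m$ be the largest number such that $m$ and $m+1$ are both skipped at step $n$. Since $0,n-1\in M_n$, we have $m\geq1$ and $m+2\leq n-1$. By maximality, $m+2\in M_n$.

\emph{The games.} Let $\Gamma$ be the stopping game with $m+4$ nodes in which Ann moves first. So Ann owns the numbers with the parity of $m$. For $0\leq k\leq m+1$, outcome $z_k$ pays $-k$ to the owner of $k$ and $-k-2$ to the other player. The remaining payoffs are
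\[
\begin{array}{l|ccc}
 & z_{m+4}&z_{m+3}&z_{m+2}\\ \hline
\text{Ann}&-m-\frac32&1&-m-2\\
\text{Bob}&4&1&2
\end{array}
\]
There are no ties. Backward induction prescribes stopping at nodes $1,\dots,m+2$, passing at $m+3$, and stopping at $m+4$. Its outcome is $z_{m+4}$.

In the game $\Gamma^+$, the players first choose simultaneously between In and Out, and $\Gamma$ is played if both choose In. Otherwise the payoffs of Ann and Bob are
\[
(\text{Out},\text{Out}):(1,3),\qquad(\text{In},\text{Out}):(0,3),\qquad(\text{Out},\text{In}):(-m-4,0),
\]
where Ann's action is listed first. Each player has the numbered strategies of $\Gamma$ and one more strategy, Out, written $o$.

We analyze both games together. For $\Gamma$, ignore every mention of $o$. Each payoff comparison below is either between identical paths or a strict inequality between two outcomes. The argument therefore applies to all sufficiently close payoffs. By Remark 2, we may assume that both games are regular and that $\Gamma$ still has no ties. The last sentence of the theorem then follows from \eqref{reg}.

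\emph{Prudent rationalizability.} The following lists single out the indicated strategies.
\[
\begin{array}{ll|ll}
\text{Ann's strategy}&\text{list}&\text{Bob's strategy}&\text{list}\\ \hline
k\quad(0\leq k\leq m+2)&(m+3,\,k-1)&k\quad(0\leq k\leq m+1)&(m+4,\,m+2,\,k-1)\\
m+4&(m+1)&m+3&(m+4,\,m)\\
o&(o)&o&(o)
\end{array}
\]
In the first row, the entries before $k-1$ leave exactly the player's numbered strategies $j\leq m+2$. Against $k-1$, such a strategy pays $-j$ if $j\geq k$, and $-k-1$ if $j<k$. The other rows are read off the payoffs.

We claim that
\begin{equation}\label{legit}
\text{for }\ell\leq m+2,\text{ the strategies in }S_A^\ell\text{ and }S_B^\ell\text{ are }o\text{ and the numbers }k\geq\ell-1.
\end{equation}
This is clear for $\ell=0$. Suppose that it holds for some $\ell\leq m+1$. The table shows that $o$ and all $k\geq\ell$ survive step $\ell+1$. Strategy $\ell-1$ is weakly dominated by $\ell+1$: against $\ell$ they pay $-\ell-2$ and $-\ell-1$ respectively, and against all other survivors they induce the same path. This proves \eqref{legit}. In particular, $S_A^{m+2}=\{m+2,m+4,o\}$.

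Next, we have
\begin{equation}\label{tie}
m+4\in E\subseteq\{m+2,m+4,o\}\ \Longrightarrow\ \text{each strategy }k\leq m+1\text{ of Bob is in }\Ad_B(E).
\end{equation}
Indeed, a mixture that does as well as $k$ against $m+4$ uses only numbered strategies, and none of these beats $k$ anywhere on $E$. Since $m+1$ singles out $m+4$, it follows from \eqref{tie} that both $m+1$ and $m+4$ survive all later steps. Hence $z_{m+4}\in\zeta(S^\infty)$.

\emph{Step $n$.} Before step $n$, the policy coincides with one that satisfies second-best rationalization. So \eqref{claim} holds below $n$. By \eqref{reg}, the inclusions \eqref{sandwich} then hold for the events $E_L=\bigcup_{\ell\in L}T_A^\ell$, where $L$ is a segment of $\pi_n$. Moreover, $W_A^{m+2}=S_A^{m+2}$. This is because Ann's strategies $k\leq m$ induce $z_{m+1}$ against $m+1\in S_B^{m+2}$, and no element of $S_A^{m+2}$ does.

As $m$ and $m+1$ are skipped, there are two kinds of segment.
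\begin{itemize}
\item If $\min L\geq m+2$, then $m+4\in E_L\subseteq\{m+2,m+4,o\}$. So $m-1\in\Ad_B(E_L)$ by \eqref{tie}.
\item If $\min L\leq m-1$, then $E_L\supseteq S_A^{m-1}$. By \eqref{legit}, $E_L$ contains the list $(m+4,m+2,m-2)$, which singles out $m-1$.
\end{itemize}
Furthermore, some segment has minimum $m+2$. For it $E_L=\{m+2,m+4,o\}$, and on this set $m+1$ weakly dominates $m+3$. By \eqref{rec},
\[
m-1\in T_B^n\qquad\text{and}\qquad m+3\notin T_B^n.
\]

\emph{The later steps.} From here on we use only \eqref{robust}.

At step $n+1$, Ann's strategy $m$ is singled out by $m-1$: it pays $-m$, and her other strategies pay at most $-m-1$. Since $m+3\notin T_B^n$, her strategy $m+2$ is weakly dominated by $m+4$ on $T_B^n$. So $m\in T_A^{n+1}$ and $m+2\notin T_A^{n+1}$.

At step $n+2$, Bob's strategy $m+3$ weakly dominates each of his strategies $k\leq m+1$ on $T_A^{n+1}$. Against any $j\leq m$ it pays $1$, while $k$ pays at most $0$. Against $m+4$ and $o$ the paths coincide. So $T_B^{n+2}\subseteq\{m+3,o\}$.

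At step $n+3$, Ann's strategy $m+4$ is weakly dominated on $T_B^{n+2}$: by $m+2$ if $m+3\in T_B^{n+2}$, and by $o$ otherwise. So $m+4\notin T_A^{n+3}$, and $z_{m+4}\notin\zeta(T^{n+3})$ in both games. This proves (i).

In $\Gamma^+$, Bob's unique best reply to each strategy other than $m+4$ is $o$. Hence $T_B^{n+4}=\{o\}$. Each player's unique best reply to $o$ is $o$, so $T_A^{n+5}=\{o\}$, $T_B^{n+6}=\{o\}$, and so on. Thus, for $\ell\geq n+4$, no profile in $T^\ell$ reaches $\Gamma$. This proves (ii) with $z=z_{m+4}$.\eop

\pf{Proof of Corollary 1} By Theorem 1, (1) implies (3). By \eqref{reg}, (3) implies (2), and clearly (2) implies (4). In a game with perfect information and no ties, every strongly rationalizable profile induces the backward induction outcome (Reny 1992, Battigalli 1997). With \eqref{reg}, this shows that (2) implies (5). By Theorem 2, each of (4) and (5) implies (1).\eop

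\pf{Proof of Theorem 3} Let $m$ be a level skipped at step $n$, so that $1\leq m\leq n-2$. Ann's strategies are $a,y,y',c_0,\dots,c_m$, and Bob's are $b,v,x,d_0,\dots,d_m$. Each strategy in the table pays its owner $1$ against the strategies shown below it, and $0$ against all others.
\[
\begin{array}{c|c|c||c|c|c}
a&y&y'&b&x&v\\ \hline
b&v,\ d_m&v,\ x&a,\ y',\ c_m&a,\ y',\ c_{m-1}&y
\end{array}
\]
For $k\geq1$, strategy $c_k$ pays $2$ against $d_{k-1}$, and $d_k$ pays $2$ against $c_{k-1}$. In all other cases, including $k=0$, strategies $c_k$ and $d_k$ pay $-1$.

The strategies $a,y,y',b,v$ are singled out by $b,d_m,x,c_m,y$ respectively, and $x$ is singled out by $(a,c_{m-1})$. Strategy $c_k$ is singled out by $d_{k-1}$ if $k\geq 1$, and it is strictly dominated by $a$ on any set without $d_{k-1}$. The same holds for $d_k$, with $c_{k-1}$ and $b$. By induction, for $\ell\leq m$ the first $\ell$ steps of prudent rationalizability remove exactly the $c_k$ and $d_k$ with $k<\ell$. Step $m+1$ removes $c_m$, $d_m$, and also $x$, which is weakly dominated by $b$ on $S_A^m$. Thus
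\[
S^{m+1}=\{a,y,y'\}\times\{b,v\}.
\]
All of $a,y,y'$ are best replies to the uniform belief on $\{b,v\}$. All of $b,v,x$ are best replies to the belief $(\frac14,\frac12,\frac14)$ on $(a,y,y')$. Hence $S^\infty=S^{m+1}$, which contains $(y,v)$, and $\Ad_B(S_A^\infty)=\{b,v,x\}$. It also follows that $x\in\Ad_B(S_A^k)$ for every $k\neq m$.

We have $T^\ell=S^\ell$ for $\ell<n$. So \eqref{rec} gives $T_B^n=\bigcap_{k\in M_n}\Ad_B(S_A^k)$. Since $m\notin M_n$ and $n-1\geq m+1$, we obtain $x\in T_B^n\subseteq\{b,v,x\}$. On such a set $y'$ weakly dominates $y$, and each $c_k$ is strictly dominated. By \eqref{robust}, $T_A^{n+1}\subseteq\{a,y'\}$.

On $\{a,y'\}$, strategy $b$ strictly dominates all of Bob's strategies outside $\{b,x\}$. On $\{b,x\}$, the mixture $\frac12a+\frac12y'$ strictly dominates all of Ann's strategies outside $\{a,y'\}$. Therefore $T_B^{n+2}\subseteq\{b,x\}$, $T_A^{n+3}\subseteq\{a,y'\}$, and so on. Hence $(y,v)\notin T^\ell$ for all $\ell\geq n+1$.\eop

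\pf{Proof of Proposition 1} Backward induction prescribes passing at nodes $4$ and $8$ and stopping elsewhere, which gives $z_7$. The payoffs of Ann (left) and Bob (right), with own strategies as rows, are
\[
\begin{array}{r|ccccc}
 &8&6&4&2&0\\ \hline
7&8&1&1&1&1\\
5&8&0&4&4&4\\
3&8&0&5&3&3\\
1&8&0&5&2&7\\
-1&8&0&5&2&6
\end{array}
\qquad\qquad
\begin{array}{r|ccccc}
 &7&5&3&1&-1\\ \hline
8&2&2&2&2&2\\
6&3&1&1&1&1\\
4&3&0&7&7&7\\
2&3&0&8&5&5\\
0&3&0&8&4&6
\end{array}
\]
Ann's strategies $7,5,3,1$ are singled out by $(6)$, $(2)$, $(4,2)$, $(0)$ respectively, and $-1$ is weakly dominated on $S_B$. Bob's strategies $8,6,4,2,0$ are singled out by $(5)$, $(7,5)$, $(1)$, $(3,1)$, $(3,-1)$ respectively.

By \eqref{rec}, $T_i^n=\Ad_i(T_{-i}^{n-1})\cap\Ad_i(S_{-i})$. Since $T_B^1=T_B^0$, we get $T_A^{2j}=T_A^{2j-1}$ and $T_B^{2j+1}=T_B^{2j}$ for all $j\geq1$. These sets are as follows.
\[
\begin{array}{c|ccccccc}
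j&1&2&3&4&5&6&7\\ \hline
T_A^{2j-1}&7,5,3,1&7,5,3&7,5,1&7,3,1&5,3&5,1&3,1\\
T_B^{2j}&8,6,4,2&8,6,2,0&8,6,4&4,2&8,2,0&8,4&4,2
\end{array}
\]
Each omitted strategy other than $-1$ is weakly dominated by a pure strategy on the co-player's preceding set. Each listed strategy is singled out by its list above, apart from two cases. On subsets of $\{8,6,4\}$ that contain $4$, Ann's best replies to $4$, namely $3,1,-1$, have identical payoffs and so are undominated. The same holds for Bob's best replies to $3$, namely $2$ and $0$, on subsets of $\{7,5,3\}$ that contain $3$.

As $T_B^{14}=T_B^8$, the last three columns repeat forever. Hence $7\notin T_A^n$ for all $n\geq9$.\eop

\pf{Proof of Proposition 2} We prove \eqref{claim} with $Y$ in place of $Q$, by induction on $n$. For $c<n$, put $V^c:=\bigcup_{\ell=c}^{n-1}Y_{-i}^\ell$. By the inductive hypothesis, $R_{-i}^c\subseteq V^c\subseteq W_{-i}^c$.

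Let $s\in R_i^n$. The argument for the first inclusion in Theorem 1 shows that $s\in\Ud_i(V^c)$ for all $c<n$. By Lemma 2(ii), $s$ is justified by a CPS that strongly believes every $V^c$. Such a CPS meets the conditions in the statement, so $s\in Y_i^n$.

Now let $t\in Y_i^n$ be justified by $\mu$ as in the statement, and suppose that $t\in W_i^{k-1}$, where $1\leq k\leq n$. As in the argument for the second inclusion, some $\sigma\in\Delta(R_i^k)$ covers $t$ on $V^{k-1}$. Suppose that (b) holds at some $e\in R_{-i}^k$, and take $h$ from Lemma 1(ii). Then $e$ allows $h$, and $e\in Y_{-i}^k$ if $k<n$, while $e\in Y_{-i}^{n-1}$ if $k=n$. In both cases $\mu(V^{k-1}|h)=1$. So $t$ is not optimal at $h$, a contradiction. Hence (a) holds throughout $R_{-i}^k$, and $t\in W_i^k$.\eop

\medskip
\noindent\emph{Correction to a cross-reference.} The example mentioned in footnote 1 is Remark 1 (Section 5), not Remark 2.

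\end{document}
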